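# LOWER BOUNDS MATCHING VERTEX ENUMERATION FOR CONCAVE QUADRATIC MINIMIZATION: UNCONDITIONAL FOR FIXED-DEGREE POLYHEDRAL BRANCH AND BOUND, CONDITIONAL FOR GENERAL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

We study the minimization of $\psi(x,y)=-\frac12x^TQx+h^Tx+f^Ty$ over a polytope given by $m$ inequalities in $d=n+k$ variables, where $x\in R^n$, $y\in R^k$, and $Q$ is positive definite. Enumeration examines at most about $m^{\lfloor d/2\rfloor}$ vertices. We prove two lower bounds which match this exponent.

The first is unconditional. Fix $d$ and a degree $D$. Consider any method which covers the polytope by polyhedral pieces and bounds $\psi$ on each piece by a degree $D$ identity built from squares and valid linear inequalities. To reach a certain accuracy $m^{-O(1)}$, such a method needs on the order of $m^{\lfloor d/2\rfloor}$ pieces in the worst case, even when $n=1$. This order is attained with $D=2$.

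The second concerns arbitrary algorithms in growing dimension, and is conditional. Let $0<\gamma<\kappa<1$ and $0<\delta<\frac12$. Suppose that problems with $n\le d^\kappa$ and bit length $L$ can be solved in time $d^{O(d)}m^{(1/2-\delta)d}L^{O(1)}$. Then maximum satisfiability with $N$ variables and $N^{1+\gamma}$ clauses of any width can be solved in time $O(2^{(1-\delta)N})$. Similar reductions are given for norm maximization and for combinatorial cubes.

Keywords: Concave minimization, Conjugate directions, Branch and bound, Vertex enumeration, Lower bounds.

## 1. Introduction

Our subject is the problem

$$(P_{XY}):\qquad \psi^*=\min_{(x,y)\in\Omega}\ \psi(x,y)=-\tfrac12x^TQx+h^Tx+f^Ty ,$$

where $x,h\in R^n$, $y,f\in R^k$, and $Q$ is symmetric positive definite. The set $\Omega$ is a nonempty polytope given by $m$ linear inequalities, sign restrictions included. We write $d=n+k$, and $L$ for the bit length of the data.

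Some vertex of $\Omega$ is optimal. By the upper bound theorem [16] and vertex enumeration [3, 5], the problem can therefore be solved in time $m^{\lfloor d/2\rfloor}L^{O(1)}$. A central aim of concave programming is to avoid this enumeration. Kalantari and Rosen [13] do so by bisecting a parallelepiped with $Q$-conjugate edges, over which the convex envelope of $\psi$ is linear. They leave open which conjugate directions should be used, and they point to the verification of optimality as a main difficulty. We ask whether better directions, stronger bounds, or different algorithms can lower the exponent $d/2$.

We first determine the worst-case cost of verifying optimality by polyhedral subdivision. For fixed $d$, bounds of any fixed degree, and a suitable accuracy $m^{-O(1)}$, the number of pieces is of exact order $m^{\lfloor d/2\rfloor}$ (Theorem 2.1). The lower bound needs only one nonlinear variable. It allows new conjugate directions at every node, branching on arbitrary hyperplanes, Tuy cuts, and semidefinite bounds.

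We then turn to arbitrary algorithms, with $d$ growing. Consider the following hypothesis, for a fixed $0<\gamma<1$.

$(H_\gamma)$: There is no $\delta>0$ for which maximum satisfiability, with $N$ variables and at most $N^{1+\gamma}$ clauses of unrestricted width, can be solved in time $O(2^{(1-\delta)N})$.

Under $(H_\gamma)$, the constant $1/2$ in the exponent cannot be lowered. This remains so if a factor $d^{O(d)}$ is allowed and only $d^\kappa$ variables are nonlinear, for any $\kappa\in(\gamma,1)$ (Theorem 4.1).

Section 2 treats polyhedral subdivisions. Section 3 encodes a formula by concave quadratic programs, and section 4 derives the conditional bound. Section 5 gives further consequences.

### 1.1. Review of Previous Work

Cutting planes for concave programs go back to Tuy [22], and successive underestimation by convex envelopes to Falk and Hoffman [11]. Stronger bounds come from products of constraints (Sherali and Tuncbilek [21]) and from sums of squares (Lasserre [15]). For fixed $n$, approximate solutions can be found in time polynomial in $L$ and the reciprocal of the relative error (Vavasis [23]). The exact problem is NP-hard already for $n=1$ (Pardalos and Vavasis [18]).

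The closest lower bound is that of Knauer, König and Werner [14], who prove that norm maximization is W[1]-hard in the dimension. They encode a $t$-clique in a graph with $v$ vertices by a product of $t$ polygons and on the order of $t^2v^2$ cuts. Even if the clique problem needed time $v^t$, this would give only about $m^{d/4}$. Their exclusion of time $m^{o(d)}$ assumes the exponential time hypothesis.

That hypothesis was reported to be false in 2026 [8, 17, 25], and we use neither it nor its strong form. The new algorithms concern clauses of bounded width, and the savings for maximum satisfiability in [1] depend on the width. We know of no algorithm contradicting $(H_\gamma)$. It is, however, a stronger assumption than its analogue for arbitrary polynomially many clauses.

Unconditional bounds are known in other models. Erickson [10] treats convex hull problems with sidedness queries. Dey, Dubey and Molinaro [9] treat branch and bound for integer programs. Bach et al. [4] treat the active-set method, using a deformed product in the sense of Amenta and Ziegler [2] whose vertices project onto a parabola. The polytope of our Lemma 2.3 is of this kind, with freedom to prescribe residues of the projected points. Counting zeros of sums of squares by Bézout's theorem is classical (Choi, Lam and Reznick [7]).

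In section 3 we use the width reduction of Schuler [20]. We also use the device of packing many products into one integer and then trying all its possible values. This is due to Williams [24] and, in the Chinese remainder form, to Chen [6]; see also Saha, Xu and Ye [19]. The new step is to let the polytope perform the multiplications. Each factor of a product of polytopes is scaled by an affine function of the preceding factors, and one concave quadratic vanishes at all the intended vertices. No inequality is spent on an individual clause.

## 2. Mathematical Results

We begin by describing what a branch and bound method has proved when it stops.

**Definition 2.1** A *representation of degree $D$* of a polynomial $q$ on a polytope $C$ is an identity

$$q=\sum_i p_i^2\,\ell_{i1}\cdots\ell_{ij_i},\qquad 2\deg p_i+j_i\le D, \tag{2.1}$$

valid on $C$. Here the sum is finite, the $p_i$ are real polynomials, and the $\ell_{ij}$ are affine functions which are nonnegative on $C$. An *$\epsilon$-certificate of degree $D$* for $(P_{XY})$ is a family of polytopes, called pieces, which cover $\Omega$ and on each of which $\psi-\psi^*+\epsilon$ has a representation of degree $D$.

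A representation on $C$ is also one on every polytope contained in $C$. Pieces may overlap and may have any number of facets.

Two identities explain the definition. Let $u_1,\dots,u_n$ be $Q$-conjugate, $\lambda_i=u_i^TQu_i$, and $\zeta_i=u_i^TQx/\lambda_i$. The linear envelope $\Gamma$ of [13] for the region $\bar\beta_i\le\zeta_i\le\beta_i$ satisfies

$$\psi-\Gamma=\tfrac12\sum_i\lambda_i(\beta_i-\zeta_i)(\zeta_i-\bar\beta_i). \tag{2.2}$$

On a simplex with vertices $v_i=(x_i,y_i)$ and barycentric coordinates $\theta_i$, we have

$$\psi=\sum_i\theta_i\psi(v_i)+\tfrac12\sum_{i<j}\theta_i\theta_j\,(x_i-x_j)^TQ(x_i-x_j). \tag{2.3}$$

Thus a subproblem fathomed by either envelope has a representation of degree 2.

**Lemma 2.1** Let $a$ be a constant, and suppose $\psi-a$ has a representation of degree $D$ on $C\subset R^d$. Then the zeros of $\psi-a$ in $C$ have at most $D^d$ distinct $x$-parts.

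Proof. We work in the affine hull of $C$, where (2.1) is a polynomial identity. Each term is nonnegative on $C$, so each term vanishes at every zero of $\psi-a$ in $C$. By Bézout's inequality, the common complex zero set of polynomials of degree at most $D$, in at most $d$ variables, has at most $D^d$ irreducible components [12, Proposition 2.3]. Apply this to the terms of (2.1).

Let $z=(x,y)$ and $z'=(x',y')$ be zeros in $C$ lying on the same component $Y$. Since $Y$ is irreducible, every term has a factor which vanishes on all of $Y$. If this factor is some $\ell_{ij}$, the term vanishes on the whole line through $z$ and $z'$. If it is $p_i$, the term vanishes to second order at $z$. Hence the derivative of $\psi$ at $z$ along this line is zero. On the other hand,

$$\psi(z+t(z'-z))-a=\tfrac12t(1-t)(x'-x)^TQ(x'-x).$$

It follows that $x'=x$. ■

The next lemma shows that the obstruction survives a positive tolerance.

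**Lemma 2.2** There is a constant $c_1=c_1(d,D)$ with the following property. Let $\psi$ have integer coefficients and vanish at $D^d+1$ integer points with distinct $x$-parts. Let $C$ be the convex hull of these points, and let $R\ge2$ bound the absolute values of all coefficients and coordinates. Then $\psi+\epsilon$ has no representation of degree $D$ on $C$ for $\epsilon\le R^{-c_1}$.

Proof. We first show that the representable functions form a closed cone. Work in the affine hull of $C$. By Farkas' lemma, an affine function nonnegative on $C$ is a nonnegative combination of $1$ and the functions defining the facets. The representable functions are therefore the sums $\sum_\pi\sigma_\pi\pi$. Here $\pi$ ranges over the finitely many products of $j\le D$ facet functions, and $\sigma_\pi$ is a sum of squares of degree at most $D-j$.

On $C$, each summand lies between zero and the sum. Along a convergent sequence of sums, each $\sigma_\pi$ is thus bounded on a small closed ball in the relative interior, and so has bounded coefficients. Sums of squares of bounded degree form a closed cone. Passing to a subsequence proves the claim.

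Consequently the set of $\epsilon$ for which $\psi+\epsilon$ is representable is empty or a half-line $[\epsilon_0,\infty)$. In the latter case $\epsilon_0>0$, by Lemma 2.1.

By Carathéodory's theorem, $\binom{d+D}{D}$ terms suffice in (2.1). Hence representability is a first-order statement over the reals about $\epsilon$, the coordinates and the coefficients, and its form depends only on $d$ and $D$. By Tarski's theorem it is equivalent to a Boolean combination of sign conditions on fixed integer polynomials. After substituting the data, we see that $\epsilon_0$ is a root of a nonzero integer polynomial with coefficients bounded by $R^{O(1)}$. A nonzero root of such a polynomial has absolute value at least $R^{-O(1)}$. ■

We now construct a polytope which serves for both lower bounds. Let $g\ge1$, $M\ge2$ and $\Lambda_1\ge1$ be integers, and put $\Lambda_{i+1}=40M\Lambda_i$. For $i=1,\dots,g$, choose a set of integers $S_i=\{a_{i0},\dots,a_{i,M-1}\}$ with

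$$j\Lambda_i\le a_{ij}\le j\Lambda_i+\Lambda_i/20. \tag{2.4}$$

The variables are $s_i,t_i$ for $i=1,\dots,g$, and $s_0=t_0=0$. Let $G\subset R^{2g}$ be defined by

$$a_{i0}\le s_i-s_{i-1}\le a_{i,M-1},\qquad t_i\le\Lambda_{i+1}^2, \tag{2.5}$$

$$t_i-t_{i-1}-2as_{i-1}-a^2\ \ge\ (2a\pm\tfrac34\Lambda_i)(s_i-s_{i-1}-a),\qquad a\in S_i. \tag{2.6}$$

These are $g(2M+3)$ linear inequalities.

**Lemma 2.3** $G$ is a polytope on which $s_g\ge0$ and $t_g\ge s_g^2$. The equality $t_g=s_g^2$ holds exactly at the points

$$s_i=a_1+\dots+a_i,\qquad t_i=s_i^2\qquad(i=1,\dots,g),$$

with $a_i\in S_i$. These $M^g$ points have distinct values of $s_g$.

Proof. From (2.5) we get $0\le s_i\le M(\Lambda_1+\dots+\Lambda_i)\le\Lambda_{i+1}/20$. Put $\eta_i=t_i-s_i^2$, and for $a\in S_i$ put $u=s_i-s_{i-1}-a$. The left side of (2.6) equals $\eta_i-\eta_{i-1}+u(u+2s_{i-1}+2a)$. So the two inequalities belonging to $a$ are together equivalent to

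$$\eta_i-\eta_{i-1}\ \ge\ \tfrac34\Lambda_i|u|-2s_{i-1}u-u^2. \tag{2.7}$$

The right side lies between $|u|(0.65\Lambda_i-|u|)$ and $|u|(0.85\Lambda_i-|u|)$. Consecutive elements of $S_i$ differ by at least $0.95\Lambda_i$ and at most $1.05\Lambda_i$.

At a point of $G$, choose $a$ nearest to $s_i-s_{i-1}$. Then $|u|\le0.525\Lambda_i$, so $\eta_i\ge\eta_{i-1}$, with equality only if $u=0$. Since $\eta_0=0$, all $\eta_i$ are nonnegative and $G$ is bounded. Moreover, $\eta_g=0$ is possible only at the listed points.

Conversely, at a listed point each $u$ is zero or has $|u|\ge0.95\Lambda_i$. Hence (2.7) holds, as does (2.5). Finally, $0\le s_{i-1}\le\Lambda_i/20$ shows that $s_i$ determines $a_i$. So $s_g$ determines the point. ■

**Theorem 2.1** Fix $d\ge2$, $D\ge2$ and $1\le n\le d$.

(i) For every $\epsilon>0$, each instance of $(P_{XY})$ has an $\epsilon$-certificate of degree 2 with $O(m^{\lfloor d/2\rfloor})$ pieces.

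(ii) There is a constant $c_2=c_2(d,D)$ such that the following holds for every $m\ge8d$. Some instance with at most $m$ inequalities, and with coefficients of $O(\log m)$ bits, requires at least

$$D^{-d}\left(\frac m{2d}\right)^{\lfloor d/2\rfloor}$$

pieces in every $\epsilon$-certificate of degree $D$ with $\epsilon\le m^{-c_2}$.

Proof. To prove (i), relax the inequalities by small generic amounts. This gives a simple polytope $\Omega'\supset\Omega$ on which $\psi\ge\psi^*-\epsilon$. It has $O(m^{\lfloor d/2\rfloor})$ vertices [16], and its barycentric subdivision has $d!$ simplices for each vertex. Apply (2.3) on each simplex.

To prove (ii), first let $n=1$. Take $g=\lfloor d/2\rfloor$, $M=\lceil m/(2d)\rceil$, $\Lambda_1=1$ and $a_{ij}=j\Lambda_i$. Let $\Omega=G$ if $d$ is even, and $\Omega=G\times[0,1]$ otherwise. The number of inequalities is at most $g(2M+3)+2\le m$. Put $x=s_g$ and $\psi=t_g-s_g^2$.

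By Lemma 2.3, $\psi^*=0$, and there are $M^g$ integer minimizers with distinct $x$-parts. Their coordinates are at most $R=(40M)^{2g}$. Put $\epsilon_1=R^{-c_1}$. By Lemma 2.2, a piece of an $\epsilon_1$-certificate contains at most $D^d$ of these minimizers. So there are at least $M^g/D^d$ pieces.

For $n>1$, subtract from $\psi$ a multiple $\nu$ of the sum of the squares of $n-1$ further variables. Choose $\nu=m^{-O(1)}$ so that the new function $\psi'$ has minimum $\psi'^*\ge-\epsilon_1/2$. Then $\psi+\epsilon_1$ is obtained from $\psi'-\psi'^*+\epsilon_1/2$ by adding squares and a nonnegative constant. An $(\epsilon_1/2)$-certificate for $\psi'$ is therefore an $\epsilon_1$-certificate for $\psi$. ■

### 2.1. An Example

Let $\psi=-x_1^2-x_2^2$, and let $\Omega$ be a polygon inscribed in the unit circle. If $\Omega$ is a rectangle, (2.2) represents $\psi+1$ in degree 2, and there are $4=2^2$ minimizers. In the same way, conjugate parallelepipeds show that Lemma 2.1 is sharp for $D=2$ and $k=0$ in every dimension.

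If $\Omega$ is a pentagon, there are five minimizers. By Lemma 2.1, no combination of squares and products of two valid linear inequalities proves $\psi\ge-1$ without subdivision.

## 3. The General Case

The instances of Theorem 2.1 are easy for a method which discovers the nonlinear inequalities $\eta_i\ge\eta_{i-1}$. To treat arbitrary algorithms, we couple many copies of $G$ so that they evaluate a formula.

Fix $0<\gamma<\kappa<1$, and let $N$ be large. Logarithms are to base 2. A *formula* is a list of at most $N^{1+\gamma}$ clauses in $N$ Boolean variables. We may assume that no clause mentions a variable twice. The *value* of a formula is the least number of false clauses over all assignments. Put

$$K=\lceil\log^2N\rceil,\qquad \Delta=\lceil K^2N^\gamma\rceil .$$

Call a formula *prepared* if each clause has at most $K$ literals and each variable occurs in at most $\Delta$ clauses.

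**Lemma 3.1** Given a formula, one can list in time $2^{o(N)}$ prepared formulas whose least value equals its value.

Proof. While some clause has more than $K$ literals, select $K$ of them and form two branches [20]. In the first, replace the clause by these literals. In the second, set them all false and simplify, keeping empty clauses as false clauses. Neither branch lowers the value, and an optimal assignment keeps its value in one of them.

Along any path there are at most $N^2$ steps of the first kind and $N/K$ of the second. The number of leaves is therefore at most $(N^2+N+1)^{N/K}=2^{o(N)}$. At a leaf, at most $KN^{1+\gamma}/\Delta\le N/K$ variables occur more than $\Delta$ times. Try all their values. Variables which have been fixed are kept as unused variables. ■

Now fix a prepared formula without empty clauses. Fix also positive integers $g$ and $\mu$ with

$$g\mu\le N^{1-\kappa}\log^2N,\qquad \mu=O(\log N),$$

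and put $M=2^\mu$.

We distribute the variables among $r=\lceil N/(g\mu)\rceil+K\Delta$ *blocks* of capacity $g\mu$, so that no clause has two variables in one block. This can be done greedily. When a variable is placed, fewer than $\lceil N/(g\mu)\rceil$ blocks are full, and at most $K\Delta$ contain a conflicting variable. Fill the blocks with unused variables, and split each into $g$ *groups* of $\mu$ variables. Since $\gamma<\kappa$,

$$rg\mu=N+o(N). \tag{3.1}$$

Number the blocks $1,\dots,r$. This orders the blocks met by each clause.

Next we color the clauses so that two clauses meeting a common block have different colors. A greedy coloring needs at most $\chi=Kg\mu\Delta=o(N)$ colors. Let $p_1,\dots,p_\chi$ be the first $\chi$ primes exceeding $r$, and let $\Pi$ be their product. Each of these primes is at most $N^2$.

By the Chinese remainder theorem there are integers $\alpha_I$, $\omega_I$ and $e_{IJ}$ $(J<I)$ in $[1,\Pi]$ whose residues modulo each $p_c$ are 0 or 1, as follows:

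- $\alpha_I\equiv1$ exactly when $I$ is the first block of a clause of color $c$.
- $\omega_I\equiv1$ exactly when $I$ is the last block of a clause of color $c$.
- $e_{IJ}\equiv1$ exactly when $J$ and $I$ are consecutive blocks of a clause of color $c$.

Each block $I$ receives a polytope $G_I$ from Lemma 2.3, with $\Lambda_1=20\Pi$. Identify the assignments to its $i$-th group with $j=0,\dots,M-1$. Choose $a_{ij}\in[j\Lambda_i,\ j\Lambda_i+\Pi)$ to be 1 modulo $p_c$ if assignment $j$ falsifies a literal of a clause of color $c$, and 0 modulo $p_c$ otherwise. Then (2.4) holds.

An assignment $\xi$ selects one $a_{ij}$ in each group. Let $w_I(\xi)$ be their sum over block $I$. A block meets at most one clause of color $c$, and meets it in one literal. Hence $w_I(\xi)$ is 1 modulo $p_c$ if that literal exists and is false, and is 0 modulo $p_c$ otherwise.

Put

$$R=\Lambda_{g+1},\qquad H=rR^3,\qquad E=1+8\Pi H^{K+1}.$$

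Then $\Pi\le R$ and $0\le w_I(\xi)\le R$. For any $w\in R^r$ define recursively

$$\ell_I=\alpha_I+\frac1E\sum_{J<I}e_{IJ}X_J,\qquad X_I=w_I\ell_I,\qquad P(w)=E^{K-1}\sum_I\omega_IX_I. \tag{3.2}$$

**Lemma 3.2** We have $E^K=2^{o(N)}$. For each assignment $\xi$ there is an integer $T(\xi)\in[0,E^K]$ such that

(i) $T(\xi)\le P(w(\xi))\le T(\xi)+\frac14$;

(ii) the remainder of $T(\xi)$ modulo $p_c$ is the number of false clauses of color $c$.

Proof. We have $\log\Pi\le2\chi\log N$ and $\log R=O(\log\Pi+g\mu)$. Hence

$$\log E^K=O(K^2\chi\log N)=N^{1-\kappa+\gamma}(\log N)^{O(1)}=o(N).$$

Expanding (3.2) at $w=w(\xi)$ gives $P=\sum_{j\ge1}E^{K-j}P_j$, where

$$P_j=\sum_{I_1<\dots<I_j}\alpha_{I_1}w_{I_1}\,e_{I_2I_1}w_{I_2}\cdots e_{I_jI_{j-1}}w_{I_j}\,\omega_{I_j}. \tag{3.3}$$

Each $P_j$ is an integer with $0\le P_j\le r^j\Pi^{j+1}R^j\le H^j$. Define

$$T(\xi)=\sum_{j=1}^KE^{K-j}P_j .$$

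Then $T(\xi)\le KE^{K-1}H\le E^K$. The omitted terms sum to at most

$$H^K\sum_{i\ge1}(H/E)^i\le 2H^{K+1}/E\le\tfrac14 .$$

This proves (i).

Since $E\equiv1$ modulo $p_c$, we have $T(\xi)\equiv P_1+\dots+P_K$. Clauses of color $c$ occupy disjoint sets of blocks. So a term of (3.3) is zero modulo $p_c$ unless $I_1,\dots,I_j$ is the complete list of blocks of one such clause. In that case $j\le K$, and the residue of the term is 1 if the clause is false and 0 otherwise. There are at most $r<p_c$ clauses of color $c$, which proves (ii). ■

**Remark 1.** The factor $1/E$ in (3.2) makes long chains negligible. Without it the result could have far more than $N$ significant bits, and its possible values could not all be tried.

**Theorem 3.1** For each integer $T\in[0,E^K]$ one can construct, in time polynomial in $N$, a possibly empty polytope $\Omega_T$ and an objective $\psi$ of the form required in $(P_{XY})$, with

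$$n=2r,\qquad d=2gr,\qquad m\le d(M+3).$$

The function $\psi$ is nonnegative on $\Omega_T$. It has a zero there if and only if $T=T(\xi)$ for some assignment $\xi$.

Proof. For each block take a vector of variables $z_I\in R^{2g}$. Denote its coordinates $s_g$ and $t_g$ by $X_I$ and $U_I$. Let $\ell_I$ be the affine function of $X_1,\dots,X_{I-1}$ given by the first formula of (3.2). Put

$$\tau=\frac1{8rR^2E^K},\qquad \rho_I=\ell_I-\tau U_I .$$

Writing $G_I=\{z:A_Iz\le b_I\}$, we impose

$$A_Iz_I\le\rho_Ib_I,\qquad \rho_I\ge0\qquad(I=1,\dots,r), \tag{3.4}$$

$$\Big|E^{K-1}\sum_I\omega_IX_I-T\Big|\le\tfrac14 . \tag{3.5}$$

These $r(2gM+3g+1)+2\le d(M+3)$ linear inequalities define $\Omega_T$. The objective is

$$\psi=\sum_IW_I(\rho_IU_I-X_I^2),\qquad W_I=(2/\tau)^{r-I}.$$

It involves only the $2r$ variables $X_I$ and $U_I$. All the data have polynomial length.

We first check concavity. Let $\ell_I'$ be the linear part of $\ell_I$. Since $\Pi\sqrt r\le E$, we have $(\ell_I')^2\le\sum_{J<I}X_J^2$. Also

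$$\ell_I'U_I\le\frac\tau2U_I^2+\frac{(\ell_I')^2}{2\tau},\qquad \sum_{I>J}W_I\le\tau W_J .$$

The quadratic part of $\psi$ therefore satisfies

$$\sum_IW_I(\ell_I'U_I-\tau U_I^2-X_I^2)\le-\tfrac12\sum_IW_I(\tau U_I^2+X_I^2).$$

It is thus negative definite in these $2r$ variables.

Next consider a solution of (3.4). Suppose inductively that $X_J\ge0$ for $J<I$, so that $\ell_I\ge1$. If $\rho_I=0$, then $A_Iz_I\le0$, and $z_I=0$ because $G_I$ is bounded and nonempty. This would give $\ell_I=0$. Hence $\rho_I>0$ and $z_I/\rho_I\in G_I$. By Lemma 2.3,

$$X_I\ge0,\qquad \rho_IU_I\ge X_I^2 .$$

In particular $U_I\ge0$ and $\rho_I\le\ell_I$, so the same induction shows that (3.4) defines a bounded set. On this set $\psi\ge0$.

By Lemma 2.3, $\psi=0$ exactly when each $z_I/\rho_I$ is one of the listed points of $G_I$. A choice of these points is an assignment $\xi$. With $w_I=w_I(\xi)$ we then have $X_I=\rho_Iw_I$ and $U_I=\rho_Iw_I^2$, so that

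$$\rho_I=\frac{\ell_I}{1+\tau w_I^2},\qquad X_I=\tilde w_I\ell_I,\qquad\text{where }\ \tilde w_I=\frac{w_I}{1+\tau w_I^2}.$$

Conversely, these formulas define a solution of (3.4) with $\psi=0$ for every $\xi$. At this solution $E^{K-1}\sum_I\omega_IX_I=P(\tilde w)$.

The polynomial $P$ has nonnegative coefficients and degree at most $r$, and $(1-\tau R^2)w_I\le\tilde w_I\le w_I$. Since $P(w)\le2E^K$,

$$0\le P(w)-P(\tilde w)\le r\tau R^2P(w)\le\tfrac14 .$$

By Lemma 3.2, $|P(\tilde w)-T(\xi)|\le\frac14$. As $T$ and $T(\xi)$ are integers, (3.5) holds at this solution if and only if $T=T(\xi)$. ■

## 4. The Algorithm

We now compute the value of a formula with the help of any exact method for $(P_{XY})$. Let $\beta\ge1$ be a constant, to be chosen below.

**Step 0.** Put $g=\lceil N^{1-\kappa}\rceil$ and $\mu=\lceil\beta\log N\rceil$. List the prepared formulas of Lemma 3.1. In each of them, count the empty clauses and remove them.

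**Step 1.** For each prepared formula and each $T=0,\dots,E^K$, construct the problem of Theorem 3.1. Test $\Omega_T$ for emptiness by linear programming. If it is nonempty, minimize $\psi$ over it.

**Step 2.** Whenever the minimum is zero, record the number of empty clauses plus the sum of the remainders of $T$ modulo $p_1,\dots,p_\chi$. Return the least number recorded.

### 4.1. Correctness and Running Time

**Theorem 4.1** Let $0<\gamma<\kappa<1$, $0<\delta<\frac12$ and $c_0\ge1$. Suppose that the instances of $(P_{XY})$ with $n\le d^\kappa$ can be solved exactly in time

$$d^{\,c_0d}\;m^{(1/2-\delta)d}\;L^{c_0}.$$

Then maximum satisfiability with $N$ variables and at most $N^{1+\gamma}$ clauses can be solved in time $O(2^{(1-\delta)N})$. In particular, $(H_\gamma)$ fails.

Proof. By Theorem 3.1 and Lemma 3.2, the numbers recorded for a prepared formula are exactly the numbers of false clauses attained by its assignments. By Lemma 3.1 the algorithm is correct. It solves $2^{o(N)}$ problems, each of polynomial length.

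By (3.1), $d=2gr=(2+o(1))N/\mu$. For large $N$ it follows that

$$d\le N,\qquad n=d/g\le d^\kappa,\qquad m\le d(M+3)\le N^{\beta+1}.$$

The logarithm of the time for one problem is therefore at most

$$d\log N\,\Big(c_0+(\tfrac12-\delta)(\beta+1)\Big)+O(\log N)\ \le\ \Big(1-2\delta+\frac{2c_0+1}\beta+o(1)\Big)N .$$

Take $\beta=(4c_0+2)/\delta$. The total time is at most $2^{(1-3\delta/2+o(1))N}$. ■

## 5. Computational Considerations

We relate the two lower bounds to some standard methods and special cases.

### 5.1. Conjugate Directions, Cuts and Stronger Bounds

Suppose a subproblem is fathomed because $\Gamma\ge\psi_b-\epsilon$ on its feasible set, where $\psi_b\ge\psi^*$ is the incumbent value. Then $\Gamma-\psi^*+\epsilon$ is a nonnegative affine function there, and (2.2) gives a representation of degree 2. This holds for any conjugate directions and any branching hyperplanes. Theorem 2.1 thus applies to every rule for choosing them, even if the optimum is known in advance.

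A Tuy cut removes the part of the feasible set inside a simplex whose vertices satisfy $\psi\ge\psi_b-\epsilon$. By (2.3) this part counts as one piece. An edge which can be extended indefinitely has zero $x$-direction, and only adds a nonnegative affine term. So the lower bound applies to the number of cuts and leaves together.

Finally, the dual solutions of the relaxations in [15, 21] are identities of the form (2.1). Any fixed level of these hierarchies, applied in the variables $(x,y)$, is subject to the same lower bound.

### 5.2. Deformed Parallelepipeds

Over a conjugate parallelepiped the minimum has a closed form [13]. Suppose instead that each upper bound may depend on the preceding variables:

$$0\le x_i\le\ell_i(x_1,\dots,x_{i-1}),\qquad i=1,\dots,n. \tag{5.1}$$

Here $\ell_i$ is affine, with nonnegative coefficients and positive constant term. The two constraints on $x_i$ are never both binding. Hence the vertices are the $2^n$ points with $x_i\in\{0,\ell_i\}$ for all $i$, and the polytope is a combinatorial cube.

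**Theorem 5.1** Suppose that, for some $\delta>0$, strictly concave quadratic functions can be minimized exactly over the polytopes (5.1) in time $2^{(1-\delta)n}L^{O(1)}$. Then $(H_\gamma)$ fails for every $\gamma<1$.

Proof. Use section 3 with $g=\mu=1$ and any $\kappa\in(\gamma,1)$. Then $r=N+o(N)$, and $w_I$ takes two values $a_I<a_I'$. For variables $x_1,\dots,x_r$, define affine functions recursively by

$$\ell_I=\alpha_I+\frac1E\sum_{J<I}e_{IJ}X_J,\qquad X_I=a_I\ell_I+(a_I'-a_I)x_I,$$

and impose (5.1). The vertices correspond to the assignments, and at a vertex $X_I=w_I(\xi)\ell_I$. So the affine function $Z=E^{K-1}\sum_I\omega_IX_I$ takes the value $P(w(\xi))$ there.

We claim that each variable has coefficient at most $R$ in every $X_I$. If this holds for $J<I$, then the coefficients in $\ell_I$ are at most $r\Pi R/E\le1/(2rR)$, and the claim follows for $X_I$. Consequently the quadratic part of

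$$q=\sum_Ix_I(\ell_I-x_I)$$

is at most $-\frac12\|x\|^2$. Take an integer $W>2\|\nabla Z\|^2$ of polynomial length, and put $\psi=Wq+(Z-T)^2$.

This function is strictly concave, so its minimum is attained at a vertex, where $q=0$. By Lemma 3.2 the minimum is at most $1/16$ if $T=T(\xi)$ for some $\xi$, and at least $9/16$ otherwise. With this test in Steps 1 and 2, the algorithm of section 4 runs in time $2^{(1-\delta+o(1))N}$. ■

### 5.3. Affine Transformation

A change of variables carries Theorem 4.1 over to the problem studied in [14].

**Corollary 5.1** Suppose that, for some $0<\delta<\frac12$, the squared Euclidean norm can be maximized exactly over a polytope with $m$ inequalities in $R^d$ in time $d^{O(d)}m^{(1/2-\delta)d}L^{O(1)}$. Then $(H_\gamma)$ fails for every $\gamma<1$.

Proof. The vertices of $\Omega_T$ have polynomial bit length. So for an absolute constant $c_3$, the polytope lies in the ball of radius $2^{L^{c_3}}$ about the origin, and the minimum of $\psi$ is zero or at least $2^{-L^{c_3}}$.

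Add a small multiple of the identity to the negated Hessian of $\psi$, and compute an approximate Cholesky factor. In polynomial time this gives a nonsingular rational matrix $V$ such that replacing the Hessian by $-V^TV$ changes $\psi$ on $\Omega_T$ by less than $\frac132^{-L^{c_3}}$. The new objective is a constant minus $\frac12\|Vz-z_0\|^2$, for a rational $z_0$. Maximizing the norm over $V\Omega_T-z_0$ thus performs the test of Step 2, with the same $d$ and $m$. ■

## 6. Concluding Remarks and Future Work

For polyhedral subdivision with bounds of fixed degree, verifying optimality to accuracy $m^{-O(1)}$ in fixed dimension has the same worst-case order as vertex enumeration. One nonlinear variable is enough, and no choice of conjugate directions avoids this. For arbitrary algorithms in growing dimension, the constant $1/2$ in the exponent is optimal under $(H_\gamma)$.

Three questions remain open. We have not proved the exponent $d/2$ for arbitrary algorithms in fixed dimension. We do not know whether Theorem 4.1 extends to formulas with arbitrary polynomially many clauses, since our test value must have $o(N)$ bits. Finally, Theorem 2.1 does not cover subdivision by nonlinear surfaces, and an unconditional bound for such methods would need different instances.
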